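# On learning invariance and selectivity: slow hierarchies of rectangular parts are learnable in polynomial time from unsegmented image sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the slowness principle suffices for efficient learning in a class of hierarchical image models where the positions of the parts are hidden. Images are arrays of fixed dimension over a finite alphabet. Each rectangular receptive field has finitely many hidden categories, and each category is an arbitrary mixture of tilings by a bounded number of smaller fields. We assume that after a known time lag a field has forgotten everything but its category, up to a sufficiently small inverse polynomial error. We also assume that the joint law of its two successive categories has an inverse polynomial least eigenvalue. An algorithm which sees only unlabelled, unsegmented pairs of frames then learns, in polynomial time, the likelihoods of all the categories of all the fields, up to well-conditioned linear maps. No condition is placed on the depth, on the ambiguity of the parse, or on the separation of the categories. If only the top category persists, the problem is as hard as learning noisy parities.

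## 1 Introduction

For more than thirty years the slowness principle has been offered as an explanation of how vision acquires invariances without a teacher [6] [19]. In hierarchical models of the ventral stream [17] it can be applied to every receptive field, with longer time scales for larger fields. Caponnetto, Poggio and Smale [3] gave this proposal a mathematical form, building on Maurer's analysis of a single layer [12]. They attach to each patch of the retina hidden categories, a time lag, and a spectral projector estimated from pairs of frames. Their analysis limits the degradation of an error bound from one layer to the next. It leaves open whether slowness is enough to learn a deep representation that is both invariant and selective.

We study this question for images made of parts at hidden positions, as in image grammars [20] and sum-product networks [15]. For such images the optimal recognizer alternates two operations analogous to those of the cortical models. An "**S**" unit forms the conjunction of the responses on the tiles of a layout $s$, and a "**C**" unit pools over the layouts of a patch $w$:

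$$X_s=\bigotimes_{v\in s}X_v,\qquad X_w=\sum_s B_sX_s. \tag{1}$$

The weights $B_s$ are unknown, different layouts overlap, and one image may have exponentially many parses.

Our main result is that the responses (1) can be learned in polynomial time, up to a linear change of coordinates, from fixed receptive fields observed at two instants. The parts must be boxes, with a bounded number of them in each layout. At some lag, each field must retain its category to an inverse polynomial degree and forget the rest. These conditions hold for a multiscale movie in which no part is ever shown in isolation, provided that successive time scales differ by a large constant factor and no local configuration of parts is too rare.

Earlier guarantees cover different ground. Latent trees are learnable from still images under nonsingularity conditions, and otherwise they encode noisy parities [13]. Layerwise learning has been proved for unambiguous, nondegenerate hierarchies on a fixed tree [16] [10]. For random grammars with varying trees there are quantitative predictions supported by experiments [14]. Spectral learning of latent grammars [4] uses observed parse skeletons and bounds on singular values. Liu and Moitra [11], improving on [9], learn every low-rank sequence distribution, but with conditional queries chosen by the learner. Passive dynamics is known to help for fully observed Markov fields [7]. The analyses of contrastive learning in [8] [18] describe representations that optimize an objective, and do not give an efficient algorithm for deep compositions. We know of no published polynomial-time guarantee for general two-dimensional models with hidden layouts.

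The main difficulty is that a layerwise estimate can lose a polynomial factor of accuracy at every layer. We avoid this by letting each patch revise the responses of its sub-patches, with weights given by the probabilities of their surrounds. Computing those probabilities calls for further surrounds, and a geometric lemma shows that only polynomially many shapes arise. When no consistent revision exists, the residual yields a new feature to be tested for slowness.

Several ingredients are borrowed. Equation (1) and its derivative are the inside and outside recursions [2]. Solving a convex problem at inference time to stop errors from compounding is an idea of [11]. Growing a list of tests goes back to [1], and the determinant argument is standard [5]. Our network is not the feedforward Gaussian hierarchy of [3], and its polynomial running time is far from practical.

Section 2 describes the images, and Section 3 the dynamics and the main result. Section 4 constructs the feature mappings and analyzes their error. Section 5 gives the learning algorithm. The proofs are in the Appendix.

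## 2 The hierarchy of patches and the hidden layouts

A *box* is a product of $D$ integer intervals. The retina $R$ is a box with $n$ pixels, which take values in a finite alphabet $\Sigma$. We are given a family $V$ of boxes in $R$, the *patches*, containing $R$ and every pixel. Patches may overlap, and $V$ may consist of all the boxes.

A *layout* of $w\in V$ is a partition of $w$ into at least $2$ and at most $k$ patches. The set of layouts is $\mathcal S(w)$. The integers $D$ and $k$ are fixed throughout. We have $|V|\le n^2$ and $|\mathcal S(w)|\le n^{2k}$.

Each patch $v$ has $r_v$ hidden categories, and category $z$ is a probability law $P_{v,z}$ on $\Sigma^v$. For $A\subseteq v$ and $y\in\Sigma^A$, let $P_v(y)\in\mathbb R^{r_v}$ be the vector of the marginal probabilities of $y$. In particular $P_v(\emptyset)=\mathbf 1$. We write $y_u$ and $y_{-u}$ for the restrictions of $y$ to $A\cap u$ and $A\setminus u$.

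**Hypothesis 2.1** *For every patch $w$ other than a pixel there are nonnegative matrices $B_s$, $s\in\mathcal S(w)$, such that for all $y\in\Sigma^w$*

$$P_w(y)=\sum_{s\in\mathcal S(w)}B_s\bigotimes_{v\in s}P_v(y_v). \tag{2}$$

In words, a category draws a layout and a category for each tile, and the tiles are then filled independently. Summing over unobserved pixels extends (2) to every $y\in\Sigma^A$, $A\subseteq w$. It also gives $\sum_sB_s\mathbf 1=\mathbf 1$. The laws $P_{v,z}$ may be linearly dependent, or even equal.

We need a family of partly hidden patches. Let $A$ be a subset of a box $w$. A *break* of $(w,A)$ is a pair $(i,t)$ for which two pixels of $w$ differ only in coordinate $i$, where they equal $t$ and $t+1$, and exactly one of them lies in $A$. An *$l$-flat* of $w$ is obtained by fixing $D-l$ coordinates.

**Definition 2.1** *Let $c_0=0$ and $c_l=2l(1+c_{l-1})$. The pair $(w,A)$, with $w\in V$, is a window if $(f,A\cap f)$ has at most $c_l$ breaks for every $l$-flat $f$ of $w$ and every $l\le D$.*

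A whole patch, a patch with a box removed, and an initial segment of the raster scan of a patch are all windows, since each has at most $2l$ breaks on an $l$-flat.

**Proposition 2.1** *The number $n_W$ of windows is polynomial in $n$, and they can be listed in polynomial time. Let $(w,A)$ be a window and $v\subseteq w$ a patch. Then $(v,A\cap v)$ is a window, and its breaks are breaks of $(w,A)$. If the two have the same breaks, then $(w,A\setminus v)$ is also a window.*

## 3 Dynamic visual stimuli and the main result

The stimulus is a stationary process $\{F_t\}$ with values in $\Sigma^R$. We write $p$ for the law of $F_0$ and for its marginals.

**Hypothesis 3.1** *For every patch $v$ there are a lag $\tau_v\ge0$ and a symmetric matrix $J_v$ with nonnegative entries and row sums $\pi_v$, such that:*

1. *$p(y)=\langle\pi_v,P_v(y)\rangle$ for all $y\in\Sigma^v$;*
2. *the pair $(F_0|_v,F_{\tau_v}|_v)$, taken in random order, is within total variation distance $\eta$ of $\sum_{z,z'}J_v(z,z')\,P_{v,z}\otimes P_{v,z'}$;*
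3. *the eigenvalues of $J_v$ are at least $1/\kappa$.*

This plays the role of Hypothesis 4.2 in [3]. The persistence may be very weak. If the category is kept with probability $h$ and is otherwise redrawn from $\pi_v$, then $1/\kappa=h\min_z\pi_v(z)$ will do.

Condition 3 does exclude rare categories, since it gives $\pi_v(z)\ge1/\kappa$. Consequently $r_v\le d:=\lfloor\kappa\rfloor$. Given linear isometries $U_v:\mathbb R^{r_v}\to\mathbb R^d$, put

$$T_v=U_vJ_v^{1/2},\qquad T_v^+=J_v^{-1/2}U_v^\top,\qquad q_v(y)=T_vP_v(y).$$

Then $\|T_v\|\le1$, $\|T_v^+\|\le\sqrt\kappa$ and $\|q_v(\emptyset)\|=1$. Moreover

$$P_v(y)\le\kappa\,p(y)\mathbf 1,\qquad \|q_v(y)\|\le\sqrt\kappa\,p(y),\qquad \langle q_v(\emptyset),q_v(y)\rangle=p(y). \tag{3}$$

The middle bound follows from $P^\top J_vP\le\|P\|_\infty\langle\pi_v,P\rangle$. Below, time is counted in operations on real numbers, with standard linear algebra performed exactly.

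**Theorem 3.1** *For every $D$ and $k$ there are a constant $a$ and an algorithm with the following property. Let $0<\varepsilon\le1/2$ and $N=n|\Sigma|\kappa/\varepsilon$, and assume Hypotheses 2.1 and 3.1 with $\eta\le N^{-a}$.*

*The algorithm is given $V,\Sigma,\kappa,\varepsilon$ and independent samples of the pairs $(F_0,F_{\tau_v})$. In time $N^{O(1)}$ it returns mappings $\phi_w$ with values in $\mathbb R^d$, computable in time $N^{O(1)}$. With probability at least $1-\varepsilon$ there are isometries $U_w$ such that, for every window $(w,A)$,*

$$\sum_{y\in\Sigma^A}\big\|\phi_w(y)-U_wJ_w^{1/2}P_w(y)\big\|\le\varepsilon. \tag{4}$$

The direction of $q_w(y)$ depends on $y$ only through the posterior law of the category, and it determines that law. In this sense the limit representation is invariant and selective.

**Corollary 3.1** *Whenever (4) holds for all windows, the following are true.*

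1. *On every window, a linear classifier on $\phi_w$ predicts the category with error at most $\sqrt\kappa\,\varepsilon$ above the Bayes error.*
2. *The kernel $K_w(y,y')=\langle\phi_w(y),\phi_w(y')\rangle$ is within $\ell^1$ distance $\varepsilon(2\sqrt\kappa+\varepsilon)$ of the pair law $P_w(y)^\top J_wP_w(y')$.*
3. *One can sample in polynomial time from a law within total variation distance $3n\sqrt\kappa\,\varepsilon$ of $p$.*

We give two instances. The first is a *multiscale movie*. Fix an integer $\chi\ge2$ and scales $\sigma_0=1,\sigma_1,\dots,\sigma_L$ with $2\sigma_{j-1}\le\sigma_j\le\chi\sigma_{j-1}$.

- A part of level $j$ is a box with all sides in $[\sigma_j/\chi,\sigma_j]$, carrying a label from a finite set. The parts of level $0$ are pixels labelled by letters. The retina is the part of level $L$, with a random label.
- A part of level $j\ge1$ is tiled by parts of level $j-1$, drawn from an arbitrary law that depends on its level, box and label.
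- A part of level $j\ge1$ redraws everything below it at rate $\rho^{-j}$. The whole scene is redrawn at rate $\rho^{-L-1}$. Only the letters are seen.

For a box $v$, let $j(v)$ be the least $j$ such that all its sides are at most $\sigma_j$. The category of $v$ is the list of the parts of level $j(v)$ that meet it. Let $\pi_0$ be a lower bound on the probability of every category that can occur.

**Proposition 3.1** *For fixed $D,\chi$ and a fixed, sufficiently large $\rho$, the bound (4) can be achieved for all boxes, with probability $1-2\varepsilon$, from one stationary multiscale movie. The learner knows only the scales, $\rho$ and $\pi_0$. The duration of the movie, the running time and $\kappa$ are polynomial in $n,|\Sigma|,1/\pi_0,1/\varepsilon$.*

*If all nonzero probabilities of tilings with their labels, and of root labels, exceed a constant, then one can take $1/\pi_0$ polynomial in $n$.*

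The second instance has no restriction on depth or shape. A *sum-product network on boxes* has $r$ nodes, each a law on the images of some box. A node on more than one pixel is a mixture of products of two nodes whose boxes tile its own. Add an empty node. Let each frame show a fresh sample of the current node on a blank background. At each step the node is kept with probability $h>0$, and is otherwise redrawn uniformly.

**Proposition 3.2** *For every such network, Hypotheses 2.1 and 3.1 hold with $V$ the family of all boxes, $k=2$, $\eta=0$ and $\kappa=(r+1)/h$.*

Persistence of the whole object does not suffice. The next construction adapts that of [13].

**Proposition 3.3** *There is a family of processes with $D=1$, $k=|\Sigma|=2$, $\eta=0$, $r_v\le2$ and $J_R=I/2$ which satisfies both Hypotheses, except for the eigenvalue bound on patches other than $R$ and the pixels. A polynomial-time algorithm achieving (4) on $(R,R)$ with $\varepsilon=1/200$, from clips of any length, would learn parities with noise rate $1/4$ in polynomial time.*

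## 4 The local feature mappings and their error analysis

For a patch $w$ other than a pixel, stack its response with the conjunctions of all its layouts:

$$\Phi_w(y)=\Big(q_w(y),\ \big(\textstyle\bigotimes_{v\in s}q_v(y_v)\big)_{s\in\mathcal S(w)}\Big)\in\mathcal H_w:=\mathbb R^d\oplus\bigoplus_s(\mathbb R^d)^{\otimes s}.$$

Equation (2) says that $W_w\Phi_w(y)=0$, where

$$W_w\big(h,(h_s)_s\big)=h-\sum_sT_wB_s\Big(\bigotimes_{v\in s}T_v^+\Big)h_s .$$

The operator $W_w$ need not be identifiable. We learn instead a projector $\Pi_w$ whose kernel is almost annihilated by $W_w$.

We fix the parameters

$$\varepsilon_1=\frac{\varepsilon}{8\sqrt\kappa},\qquad C=\frac{2^{k+2}n^{2k}|\Sigma|\,n_W}{\varepsilon_1},\qquad \gamma=N^{-a_0},$$

$$\theta_b=\gamma^{2(c_D-b+1)}\quad(-1\le b\le c_D),\qquad \beta=\theta_{-1},$$

where $a_0$ is a sufficiently large constant depending on $D$ and $k$. Thus $\theta_b\le\gamma^2$ and $\theta_{b-1}=\gamma^2\theta_b$.

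A *stimulus* is a pair $(w,y)$ with $y\in\Sigma^A$ and $(w,A)$ a window. It is *elementary* if $A$ is empty or $w$ is a pixel, and its *order* is then $-1$. Otherwise its order is the number of breaks of $(w,A)$.

The *cores* of a nonelementary stimulus are the patches $v\subseteq w$ for which $(v,y_v)$ has the same order as $(w,y)$. They depend only on the window, and they include $w$. Its *pieces* are the pairs $(v,y_v)$ for patches $v\subsetneq w$, and the *surrounds* $(w,y_{-v})$ for cores $v$. By Proposition 2.1 the pieces are stimuli. They have a smaller value of $|w|+|A|$.

A *state* consists of a vector $\phi_w(y)\in\mathbb R^d$ for each elementary stimulus, and an orthogonal projector $\Pi_w$ on each $\mathcal H_w$. It is *accurate* if, for some choice of the isometries, each stored vector is within $\gamma\beta$ of $q_w(y)$ and

$$\|W_w(I-\Pi_w)\|\le\gamma\beta\quad\text{for all }w. \tag{5}$$

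**Definition 4.1** *Given a state, stimuli are processed in increasing order of $|w|+|A|$. Once $\phi_w(y)$ is defined, put $\hat p_w(y)=\langle\phi_w(\emptyset),\phi_w(y)\rangle$.*

*An elementary stimulus is accepted if $\hat p_w(y)\ge1/C$, and is otherwise rejected as rare. A stimulus $(w,y)$ of order $b\ge0$ is rejected if one of its pieces is. If they are all accepted, proceed as follows.*

*(i) For $v\subsetneq w$ write $\phi_v=\phi_v(y_v)$ and $\hat p_v=\hat p_v(y_v)$. Put $\phi_w=0$. For each core $v$ put $\omega_v=\hat p_w(y_{-v})$, and let*

$$\Lambda=\sum_{s\in\mathcal S(w)}\prod_{v\in s}\hat p_v+\sum_{\text{cores }v\ne w}\omega_v\hat p_v .$$

*(ii) Introduce an unknown $\Delta_v\in\mathbb R^d$ for each core, and set $\Delta_u=0$ for the other patches. For each core let*

$$\Psi_v(\Delta)=\Big(\phi_v+\Delta_v,\ \Big(\bigotimes_{u\in s}\phi_u+\sum_{u\in s}\Delta_u\otimes\bigotimes_{u'\in s\setminus\{u\}}\phi_{u'}\Big)_{s\in\mathcal S(v)}\Big),$$

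*with the tensor factors in their natural positions.*

*(iii) Let $\Delta$ be the least-norm minimizer of the Euclidean norm of the affine map*

$$\operatorname{Res}(\Delta)=\Big(\big(\omega_v\Pi_v\Psi_v(\Delta)/\Lambda\big)_{\text{cores }v},\ \big(\gamma^2\Delta_v/\hat p_v\big)_{\text{cores }v\ne w}\Big).$$

*(iv) If $\|\operatorname{Res}(\Delta)\|>\gamma\theta_b$, reject the stimulus as a conflict. Otherwise put $\phi_w(y)=\Delta_w$. Accept the stimulus if $\hat p_w(y)\ge\Lambda/C$, and reject it as rare if not.*

*The final output on a rejected stimulus is $0$.*

The corrections $\Delta_v$, $v\ne w$, are discarded after the step. An image therefore costs one least squares problem per window. We call the stimuli $(w,x|_A)$ the *restrictions* of a frame $x$.

**Proposition 4.1** *In an accurate state, every accepted stimulus of order $b$ satisfies*

$$\|\phi_w(y)-q_w(y)\|\le\theta_b\,\hat p_w(y),\qquad \tfrac12p(y)\le\hat p_w(y)\le2p(y). \tag{6}$$

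*The probability that $F_0$ has a rare restriction is at most $\varepsilon_1$.*

It remains to learn from conflicts. A *test* on $v$ is a function $g:\Sigma^v\to[-1,1]$, and its *moment* is

$$m_v(g)=\sum_{x\in\Sigma^v}g(x)\Phi_v(x).$$

Every moment satisfies $W_vm_v(g)=0$. If $g$ depends only on the pixels in $A$, the sum may equally be taken over $\Sigma^A$.

For a conflict $y$, let $\xi(y)=\operatorname{Res}(\Delta)/\|\operatorname{Res}(\Delta)\|$, and let $\xi_v(y)\in\mathcal H_v$ be its block corresponding to $\omega_v\Pi_v\Psi_v/\Lambda$. Put $\xi=0$ on all other stimuli.

The *error signals* of a frame $x$ are the following tests. Choose a nonelementary window $(w,A)$, a core $v$ and a coordinate $j$. The test maps $x'\in\Sigma^v$ to $\xi_v(y)_j$, where $y$ agrees with $x'$ on $A\cap v$ and with $x$ on $A\setminus v$.

**Proposition 4.2** *Suppose that the state is accurate and that $F_0$ has a conflicting restriction with probability at least $\varepsilon_1$. Then, with probability at least $\beta$, $F_0$ has an error signal $g$ on some patch $v$ with $\|\Pi_vm_v(g)\|\ge\beta$.*

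## 5 An algorithm for dynamic stimuli

Moments involve the hidden categories. Slow features make them measurable.

**Proposition 5.1** *Assume Hypothesis 3.1 with $\eta=0$. Given $M$ tests and $0<\zeta<1$, one can estimate all their moments, and $q_w(y)$ for all elementary stimuli, with a number of samples, test evaluations and operations polynomial in $N,M,1/\zeta$. With probability at least $1-\zeta$ there is one choice of the isometries $U_v$ for which the norms of all the errors add up to at most $\zeta$.*

**Definition 5.1** *Let $\lambda=\beta^2/5$ and $\zeta=\gamma^2\beta^2$. Start with an empty list $\mathcal G_w$ of tests for every patch other than the pixels. Repeat the following at most $\lceil1/\gamma\rceil$ times, with fresh samples.*

1. *Apply Proposition 5.1 to the lists. Store the elementary vectors. Let $\Pi_w$ be the spectral projector of $\sum_{g\in\mathcal G_w}\hat m_w(g)\hat m_w(g)^\top$ for the eigenvalues at most $\lambda$, where $\hat m_w$ denotes the estimated moment.*
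2. *Draw $\lceil1/(\gamma\beta)\rceil$ frames. If a fraction at most $2\varepsilon_1$ of them have a conflicting restriction, stop and return the mappings of Definition 4.1.*
3. *Otherwise add all the error signals of these frames to the lists.*

An error signal is specified by a frame, a few indices and the state of its own round. Evaluating it never calls an earlier test, so the cost does not compound over the rounds.

## A Proofs

We write $f\lesssim g$ when $f\le N^{O(1)}g$, with an exponent that depends on $D$ and $k$ but not on $a_0$. Thus $C$, $n_W$, $1/\varepsilon_1$, $\dim\mathcal H_w$ and $\|W_w\|$ are all $\lesssim1$. For large $a_0$, one factor $\gamma$ absorbs any such factor.

PROOF OF PROPOSITION 2.1:

The breaks of $(w,A)$ cut $w$ into at most $(c_D+1)^D$ cells, and $A$ is a union of cells. There are at most $(Dn+1)^{c_D}$ possible sets of breaks. This proves the first assertion. The second holds because each flat of $v$ is contained in a flat of $w$ with the same fixed coordinates.

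Suppose now that $v=I_1\times\dots\times I_D$ has the same breaks as $w$. Then every break $(i,t)$ of $(w,A)$ has $t,t+1\in I_i$. Let $f$ be an $l$-flat of $w$. If $f$ misses $v$, removing $v$ changes nothing on $f$.

Otherwise take a break $(i,t)$ of $A\setminus v$ on $f$, and two pixels witnessing it. They are not both in $v$. If exactly one is, then $(i,t)$ is one of the at most $2l$ faces of $v\cap f$.

If neither is in $v$, they witness a break of $(w,A)$, so $t,t+1\in I_i$. Hence some other coordinate $j$ of the two pixels lies outside $I_j$. This coordinate is free in $f$, because $f$ meets $v$. Move it, in both pixels, to the nearest endpoint of $I_j$. No break of $(w,A)$ is crossed, so membership in $A$ is unchanged.

Therefore $(i,t)$ is a break of $A$ on one of the at most $2l$ flats of dimension $l-1$ obtained from $f$ by fixing a free coordinate $j$ at an endpoint of $I_j$. Altogether there are at most $2l+2l\,c_{l-1}=c_l$ breaks.

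PROOF OF PROPOSITION 4.1:

We use induction on $|w|+|A|$. Whenever $\phi_w(y)$ is defined, (3) and the accuracy of the state give

$$|\hat p_w(y)-p(y)|\le2\|\phi_w(y)-q_w(y)\|+\gamma\beta\sqrt\kappa\,p(y). \tag{7}$$

So the first inequality in (6) implies the second, and also $\|\phi_w(y)\|\lesssim\hat p_w(y)$. For an accepted elementary stimulus, the first inequality holds because $\gamma\beta\le\beta/C\le\beta\hat p_w(y)$.

Let $(w,y)$ have order $b\ge0$, with all its pieces accepted. Abbreviate $q_v=q_v(y_v)$ and $\Phi_v=\Phi_v(y_v)$. By (2), (3) and the induction hypothesis,

$$p(y)\lesssim\Lambda,\qquad\quad \omega_v\prod_{u\in s}\hat p_u\lesssim\Lambda\quad(v\text{ a core},\ s\in\mathcal S(v)). \tag{8}$$

For $v=w$ the second bound follows from the definition of $\Lambda$ and $1/2\le\omega_w\le2$. For $v\ne w$, acceptance of $(v,y_v)$ gives $\prod_{u\in s}\hat p_u\le C\hat p_v$, and $\omega_v\hat p_v\le\Lambda$.

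Put $\Delta_v^*=q_v-\phi_v$ for the cores. The first blocks of $\Psi_v(\Delta^*)$ and $\Phi_v$ agree. For the others, expand $\bigotimes_u(\phi_u+(q_u-\phi_u))$. A term missing from $\Psi_v(\Delta^*)$ contains either two errors, or one error at a tile of order less than $b$. Since $\theta_b^2\le\gamma^2\theta_b=\theta_{b-1}$, the induction hypothesis and (8) give

$$\omega_v\|\Psi_v(\Delta^*)-\Phi_v\|\lesssim\gamma^2\theta_b\Lambda,\qquad\quad \gamma^2\|\Delta_v^*\|/\hat p_v\le\gamma^2\theta_b\quad(v\ne w). \tag{9}$$

Suppose there is no conflict. Put $E_v=\Delta_v-\Delta_v^*$ for the cores and $E_u=0$ otherwise. The last blocks of $\operatorname{Res}(\Delta)$ show that

$$\|\Delta_v\|,\ \|E_v\|\le2\gamma^{-1}\theta_b\,\hat p_v\le2\gamma\,\hat p_v\qquad(v\ne w). \tag{10}$$

For each core define the defect

$$\delta_v=E_v-\sum_{s\in\mathcal S(v)}T_vB_s\sum_{u\in s}T_u^+E_u\otimes\bigotimes_{u'\in s\setminus\{u\}}P_{u'}(y_{u'}). \tag{11}$$

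Replacing each $P_{u'}(y_{u'})=T_{u'}^+q_{u'}$ by $T_{u'}^+\phi_{u'}$ turns the right side into $W_v\Psi_v(\Delta)-W_v\Psi_v(\Delta^*)$. We bound three contributions to $\omega_v\|\delta_v\|$.

- By (10), (6) and (8), the replacement costs $\lesssim\gamma^{-1}\theta_b^2\Lambda\le\gamma\theta_b\Lambda$.
- Since $W_v\Phi_v=0$, (9) gives $\omega_v\|W_v\Psi_v(\Delta^*)\|\lesssim\gamma^2\theta_b\Lambda$.
- By (5), $\|W_v\Psi_v(\Delta)\|\le\|W_v\|\,\|\Pi_v\Psi_v(\Delta)\|+\gamma\beta\|\Psi_v(\Delta)\|$. Here $\omega_v\|\Pi_v\Psi_v(\Delta)\|\le\gamma\theta_b\Lambda$, as there is no conflict. Also $\omega_v\|\Psi_v(\Delta)\|\lesssim\Lambda+\|E_w\|$, by (3), (8) and (10).

Together these give

$$\omega_v\|\delta_v\|\lesssim\gamma\theta_b(\Lambda+\|E_w\|). \tag{12}$$

We claim that for every core $v$, entry by entry,

$$|T_v^+E_v|\le\sum_{\text{cores }t\subseteq v}\|T_t^+\delta_t\|_\infty\,P_v\big((y_{-t})_v\big). \tag{13}$$

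Apply $T_v^+$ to (11) and use induction on $|v|$. The term $t=v$ accounts for $T_v^+\delta_v$, because $P_v(\emptyset)=\mathbf 1$. Let $t\subsetneq v$. In each layout of $v$ at most one tile contains $t$, and the other tiles are then disjoint from $t$. So the coefficient of $\|T_t^+\delta_t\|_\infty$ is bounded by a partial sum of the nonnegative terms in (2) for $(y_{-t})_v$. This proves (13).

At $v=w$ we have $P_w(y_{-t})\le\kappa p(y_{-t})\mathbf 1\le2\kappa\omega_t\mathbf 1$, since the surrounds are accepted. By (11), $E_w-\delta_w$ lies in the range of $T_w$, so $E_w=\delta_w+T_wT_w^+(E_w-\delta_w)$. Hence (12) and (13) give $\|E_w\|\lesssim\gamma\theta_b(\Lambda+\|E_w\|)$, and so

$$\|\phi_w(y)-q_w(y)\|=\|E_w\|\lesssim\gamma\theta_b\Lambda. \tag{14}$$

If the stimulus is accepted, then $\Lambda\le C\hat p_w(y)$ and (6) follows.

If it is rare, then (7), (8) and (14) give $p(y)\le2\Lambda/C\le2^{k+1}\Lambda^*(y)/C$. Here $\Lambda^*$ is defined like $\Lambda$, with true marginals in place of the estimates. Each summand of $\Lambda^*$ is a probability law on $\Sigma^A$, so $\sum_y\Lambda^*(y)\le2n^{2k}$. A rare elementary stimulus has $p(y)\le2/C$ by (7). In both cases the rare stimuli of one window have total probability at most $\varepsilon_1/n_W$. Summing over the windows completes the proof.

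PROOF OF PROPOSITION 4.2:

Some window $(w,A)$, of order $b\ge0$, has conflicts of total probability at least $\varepsilon_1/n_W$. Let $y$ be one of them. The minimal residual is orthogonal to the direction of the affine range of $\operatorname{Res}$, so

$$\langle\xi(y),\operatorname{Res}(\Delta^*)\rangle=\|\operatorname{Res}(\Delta)\|>\gamma\theta_b .$$

The bounds (8) and (9) use only that the pieces are accepted. They yield

$$\sum_{\text{cores }v}\hat p_w(y_{-v})\,\big\langle\xi_v(y),\Pi_v\Phi_v(y_v)\big\rangle\ge\tfrac12\gamma\theta_b\Lambda\gtrsim\gamma\theta_b\,p(y).$$

Sum over the conflicts $y$. For each $v$, group the terms by the surround $h=y_{-v}$. Only accepted surrounds occur, and they satisfy $0<\hat p_w(h)\le2p(h)$. Let $g_{v,h,j}$ be the error signal with surround $h$ and coordinate $j$. The inner sum over $y_v$ is

$$\sum_{y'\in\Sigma^{A\cap v}}\big\langle\xi_v(h,y'),\Pi_v\Phi_v(y')\big\rangle=\sum_j\big(\Pi_vm_v(g_{v,h,j})\big)_j .$$

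Let $G(x)$ be the largest value of $\|\Pi_vm_v(g)\|$ over the error signals of $x$. We obtain

$$\mathbb E\,G(F_0)\gtrsim\gamma\theta_b\ge\beta/\gamma .$$

By (3), every moment has norm $\lesssim1$, so $G\lesssim1$. Since $\mathbb E\,G\le\beta+(\max G)\,\mathbb P[G\ge\beta]$, it follows that $\mathbb P[G\ge\beta]\ge\beta$ for large $a_0$.

PROOF OF PROPOSITION 5.1:

Allow also the trivial layout $s=\{w\}$. Every quantity to be estimated consists of blocks $(\bigotimes_{u\in s}U_u)\,\mu_s(g)$, where $g$ is a given test, the constant $1$, or the indicator of a letter, and

$$\mu_s(g)=\sum_xg(x)\bigotimes_{u\in s}J_u^{1/2}P_u(x_u).$$

Write $\mu_u$ for $\mu_{\{u\}}$. For a pair $(X,X')$ of frames restricted to $u$, taken in random order,

$$\mathbb E[f(X)f'(X')]=\langle\mu_u(f),\mu_u(f')\rangle. \tag{15}$$

Let $\nu<1/2$ be a small parameter. All empirical means below are of polynomially bounded vectors. By Hoeffding's inequality, polynomially many samples make all the stated bounds hold with probability $1-\zeta$.

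*Dictionaries.* Fix $s$, $g$ and $u\in s$. Fill the other tiles with independent samples $Y_{u'}$ of their marginals under $p$. Put $\ell_{u'}=J_{u'}^{1/2}P_{u'}/p$, which has norm at most $\sqrt\kappa$. Then

$$\mu_s(g)=\mathbb E\Big[\mu_u\big(g(\cdot,Y)\big)\otimes\bigotimes_{u'\ne u}\ell_{u'}(Y_{u'})\Big]. \tag{16}$$

Draw enough copies of $Y$ for the empirical version of (16) to be within $\nu$ of the mean. Put the corresponding slices $g(\cdot,Y)$ into a dictionary for $u$. Do this for all $s,g,u$. For a trivial layout the slice is $g$ itself.

*Slow features.* Let $\mathbf f$ be the vector of the dictionary functions of $u$, and let $\Gamma$ have rows $\mu_u(f_i)^\top$. By (15), the lagged second moment of $\mathbf f$ is $\Gamma\Gamma^\top$. Estimate it by a symmetric matrix with error at most $\nu^3$ in operator norm.

Let $\Theta$ be the diagonal matrix of the estimated eigenvalues above $\nu^2$, and let the columns of $Q$ be the corresponding orthonormal eigenvectors. There are at most $r_u$ of them. Put

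$$\psi_u=\Theta^{-1/2}Q^\top\mathbf f,\qquad H_u=\Theta^{-1/2}Q^\top\Gamma .$$

Then $\|H_uH_u^\top-I\|\le\nu$. So $H_u$ is within $\nu$ of a matrix with orthonormal rows and the same row space. Let $\mathsf P_u$ be the orthogonal projector onto that space. Pad $\psi_u$ and $H_u$ with zeros to $d$ rows. Completing the orthonormal rows gives an isometry $U_u$ with $\|H_u-U_u\mathsf P_u\|\le\nu$.

Since $Q^\top\Gamma(I-\mathsf P_u)=0$, we have

$$\|\Gamma(I-\mathsf P_u)\|\le\|(I-QQ^\top)\Gamma\|\le\sqrt{\nu^2+\nu^3}\le2\nu .$$

Thus $\mu_u$ of every slice is within $2\nu$ of the range of $\mathsf P_u$. By the empirical version of (16), applying $I-\mathsf P_u$ to the $u$-th factor of $\mu_s(g)$ gives a vector of norm $\lesssim\nu$.

*Estimates.* Take independent pairs $(X_u,X_u')$, one for each tile $u\in s$, and paste the first frames together. By (15) and multilinearity,

$$\mathbb E\Big[g\big((X_u)_{u\in s}\big)\bigotimes_{u\in s}\psi_u(X_u')\Big]=\Big(\bigotimes_{u\in s}H_u\Big)\mu_s(g).$$

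Replace the factors $H_u$ by $U_u\mathsf P_u$, and then by $U_u$, one at a time. Since $\|\mu_s(g)\|\lesssim1$, the total change is $\lesssim\nu$. Estimate the left side within $\nu$ from fresh pairs. The choice $\nu=\zeta/((M+1)N^{O(1)})$ proves the Proposition.

PROOF OF THEOREM 3.1:

Assume first that $\eta=0$. Each round adds polynomially many tests, each computable in polynomial time. Hence the time and the number of samples are bounded in advance by a power of $N$.

In a given round, condition on the past and suppose that Proposition 5.1 succeeds. Let $M_w$ and $\hat M_w$ be the matrices whose columns are the true and the estimated moments. Then $W_wM_w=0$ and $\|\hat M_w-M_w\|\le\zeta$. On the range of $I-\Pi_w$ the eigenvalues of $\hat M_w\hat M_w^\top$ exceed $\lambda$, so

$$\|W_w(I-\Pi_w)\|\le\|W_w\hat M_w\|/\sqrt\lambda\le\|W_w\|\,\zeta/\sqrt\lambda\le\gamma\beta .$$

The state is therefore accurate. Except with probability $\gamma^2$, which includes the failure of Proposition 5.1, two more things hold. The fraction observed in step 2 is within $\varepsilon_1$ of the probability of a conflict. If that probability is at least $\varepsilon_1$, one of the frames has the error signal promised by Proposition 4.2. These events hold in all rounds with probability at least $1-2\gamma$, and we assume that they do.

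Consider the potential

$$\sum_w\log\det\big(I+M_wM_w^\top/\lambda\big).$$

It depends only on the Gram matrices of the true moments. So it does not depend on the isometries, which may change between rounds.

If a round does not stop, it adds a test whose moment $m$ satisfies $\|\Pi_wm\|\ge\beta$ for some $w$. Put $u=\Pi_wm/\|\Pi_wm\|$. Then $\|M_w^\top u\|\le\sqrt\lambda+\zeta\le2\sqrt\lambda$. By the Cauchy–Schwarz inequality,

$$m^\top(\lambda I+M_wM_w^\top)^{-1}m\ge\frac{\langle u,m\rangle^2}{\lambda+\|M_w^\top u\|^2}\ge\frac{\beta^2}{5\lambda}=1 .$$

Thus one determinant at least doubles, and none decreases.

The lists never contain more than $\gamma^{-O(1)}$ tests, and the moments have norm $\lesssim1$. So the potential is always $\lesssim\log(1/\gamma)$. For large $a_0$ this is less than $(\log2)/\gamma$, and the algorithm stops in step 2.

At that point a frame has a conflicting restriction with probability at most $3\varepsilon_1$, and a rare one with probability at most $\varepsilon_1$. Every rejection can be traced through the pieces to one of these two causes. By (6) and (3), for every window,

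$$\sum_y\|\phi_w(y)-q_w(y)\|\le2\gamma^2+4\sqrt\kappa\,\varepsilon_1\le\varepsilon .$$

For $\eta>0$, couple each sampled pair with a pair from the law in condition 2 of Hypothesis 3.1. Single frames have law $p$ exactly. If $a$ is large enough, all the pairs agree with probability at least $1-\varepsilon/2$. Since $2\gamma\le\varepsilon/2$, the Theorem follows.

PROOF OF COROLLARY 3.1:

For the first claim, choose the $z$ that maximizes $\pi_w(z)\,(T_w^+\phi_w(y))_z$. The excess error is at most

$$\sum_y\sum_z\pi_w(z)\,\big|(T_w^+\phi_w(y)-P_w(y))_z\big|\le\sqrt\kappa\,\varepsilon .$$

The second claim follows from $\langle q_w(y),q_w(y')\rangle=P_w(y)^\top J_wP_w(y')$ and $\sum_y\|q_w(y)\|\le\sqrt\kappa$.

For the third, let $\tilde p(y)$ be the positive part of $\langle\phi_R(\emptyset),\phi_R(y)\rangle$. On each initial segment of the raster scan, (3) and (4) give $\sum_y|\tilde p(y)-p(y)|\le3\sqrt\kappa\,\varepsilon$. Draw each pixel with probability proportional to $\tilde p$ of the extended segment, or arbitrarily if these values all vanish.

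For nonnegative vectors $u,u'$, the total variation distance between their normalizations is at most $\|u-u'\|_1/\|u\|_1$. So each step has expected error at most $3\sqrt\kappa\,\varepsilon$ under $p$. Couple the $n$ steps in succession.

PROOF OF PROPOSITION 3.1:

Let $j=j(w)\ge1$. Parts of level at least $j-1$ have sides at least $\sigma_j/\chi^2$. There is a grid of at most $k=(\chi^2+1)^D$ points of $w$, including its corners, such that every such part meeting $w$ contains a grid point. So at each of these levels at most $k$ parts meet $w$.

Given the category of $w$, draw the parts of level $j-1$. Their intersections with $w$ form a layout. It has at least two tiles, because some side of $w$ exceeds $\sigma_{j-1}$. Each tile $v$ has $j(v)\le j-1$, so its category is generated inside its own part. Given these categories the tiles are independent. This proves Hypothesis 2.1. Condition 1 of Hypothesis 3.1 is immediate.

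For pixels take lag $0$. Otherwise take $\tau_w=\rho^j\log(k/\eta)$, and let $J_w$ be the joint law of the two categories. Condition on the history of the parts of level at least $j$. Except with probability $\eta$, each part of level $j$ that meets $w$ at time $\tau_w$ was created, or redrew its content, after time $0$. On that event the two contents of $w$ are independent, with the laws given by their categories. This is condition 2.

Every move resamples from a conditional law, so the process is reversible and $J_w$ is symmetric. Let $f$ be a function of the category with $\mathbb Ef^2=1$. Moves that can change $f$ have total rate at most $k\rho^{-j}/(\rho-1)$, so the Dirichlet form of $f$ is at most twice this number. The spectral theorem and Jensen's inequality give

$$f^\top J_wf\ge\exp\Big(-\frac{2k\rho^{-j}\tau_w}{\rho-1}\Big)=(\eta/k)^{2k/(\rho-1)} .$$

Thus condition 3 holds with $\kappa=\pi_0^{-1}(k/\eta)^{2k/(\rho-1)}$. If $\rho\ge1+4ka$, the choice $\eta=k^{-1}\big(\varepsilon\pi_0/(n|\Sigma|)\big)^{2a}$ makes $\kappa$ polynomial and gives $\eta\le N^{-a}$.

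If $M$ pairs are needed, separate them by gaps of length $\rho^{L+1}\log(M/\varepsilon)$. With probability $1-\varepsilon$ the whole scene is redrawn in every gap, which makes the pairs independent. Since $L\le\log_2(\chi n)$, the duration is polynomial.

Finally, a category that can occur is forced by the root label and by the choices of at most $k$ parts on each level. If each of these choices has probability at least $\beta_0$, we may take $\pi_0=\beta_0^{kL+1}$.

PROOF OF PROPOSITION 3.2:

For every box $w$ take the nodes as categories. Let $P_{w,z}$ be the marginal on $w$ of node $z$ shown on the blank background. At lag $1$,

$$J_w=\frac h{r+1}I+\frac{1-h}{(r+1)^2}\mathbf 1\mathbf 1^\top,$$

which gives Hypothesis 3.1.

Let $w$ have more than one pixel, and let $u$ be the box of $z$, empty for the empty node. If $|w\cap u|\le1$, cut $w$ anywhere. One side is blank, so the law is the product of $z$ on one side and the empty node on the other.

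Otherwise follow the random expansion of $z$ down to the first product whose two boxes both meet $w\cap u$. The hyperplane between them cuts $w$ into two boxes. Conditionally on this product, their contents are independent and follow its two factors, padded with blanks. Averaging gives (2).

PROOF OF PROPOSITION 3.3:

Let $V$ consist of the pixels and the initial segments of $\{1,\dots,n\}$. Fix a secret $\mathbf a\in\{0,1\}^{n-1}$, and let $Z$ be a fair bit which is constant in time. Each frame is a fresh uniform $y\in\{0,1\}^{n-1}$, followed by the bit $\langle\mathbf a,y\rangle+Z$ modulo $2$, flipped with probability $1/4$.

The category of a pixel is its value, with lag $0$. The category of any other proper initial segment is its partial parity, and that of $R$ is $Z$, both with lag $1$. Splitting off the last pixel of a segment gives (2), and the remaining assertions about the model are immediate. A clip of any length is simulated from noisy parity examples by adding one random bit to all its labels.

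The pair law on $R$ at $((y,b),(y',b'))$ equals $4^{-n}(1\pm\frac14)$, with the plus sign exactly when $b+b'=\langle\mathbf a,y+y'\rangle$. As in Corollary 3.1, $K_R$ is within $4\varepsilon$ of this law in $\ell^1$. Comparing its values at $b=0$ and $b'=0,1$ therefore gives $\langle\mathbf a,y+y'\rangle$ for all but a fraction $32\varepsilon$ of the pairs $(y,y')$.

Compare the answers for a random pair before and after flipping the $i$-th bit of $y$. This gives $\mathbf a_i$ with error probability at most $64\varepsilon<1/3$, and a majority vote recovers the secret.
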